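# Equilibrium Cycles under Random Matching: A Limit Theorem for Races

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we connect the equilibrium cycle of Walunj, Singhal, Kavitha and Nair with the support of the mixed Nash equilibrium. We consider *races*, a class of symmetric $N$-player discontinuous games on an interval in which advancing is costly, overtaking pays, and a player is never hurt when a rival who is already ahead advances further. Let a race be played in randomly matched groups drawn from one population of $M$ players. We prove that the resulting game has exactly one equilibrium cycle. As $M\to\infty$, each player's component of the cycle converges to the common support of the symmetric mixed equilibria of the race. In the two-player visibility game, the component is $[0,\,1-(1+1/m)^{-m}]$ with $m=M-1$. We also solve the $N$-player visibility game, and give its symmetric mixed equilibrium in closed form. Convergence to the support can fail under negative spillovers, or when three or more roles are filled from separate populations.

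## 1. Introduction

Game theory offers two descriptions of a timing or pricing game that has no pure Nash equilibrium (NE). In the first, the players randomize. In the second, which goes back to Edgeworth (1925), they keep outbidding one another, and their actions oscillate over a range. Walunj et al. (2024) formalize such a range as an *equilibrium cycle* (EC). They observe that the EC need not agree with the support of the mixed NE, as the following game shows.

**Example 1 (Visibility game; Lotker et al., 2008).** Each of $N\ge2$ players picks a point of $[0,1]$. A player at $x$ whose rivals are at $y_1,\dots,y_{N-1}$ earns
$$u(x;y)=\min\big(\{y_j:y_j\ge x\}\cup\{1\}\big)-x .$$

For $N=2$, the EC is $[0,1/2]^2$, while the mixed NE is supported on $[0,1-1/e]^2$. We ask how these two sets are related. Can the second be recovered from equilibrium cycles alone, with no player randomizing?

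To see how this might happen, let three players play the two-player game in a round robin. Each uses one action in both of her matches and receives her average payoff. Suppose that a player's rivals are at $1/3$ and $1/2$. Returning to $0$ earns her $5/12$, while moving just past $1/2$ earns almost $1/2$. So the leapfrogging no longer stops at $1/2$. The incentive to advance runs out when the rivals are at $1/3$ and $5/9$. There, returning to $0$ earns $4/9$, and overtaking either rival earns slightly less.

Indeed, the EC of this round robin is $[0,5/9]^3$. With $2,3,4,\dots$ players, the endpoint of the EC turns out to be
$$1-\tfrac12,\qquad 1-\left(\tfrac23\right)^2,\qquad 1-\left(\tfrac34\right)^3,\qquad\dots\ \longrightarrow\ 1-\tfrac1e .$$
Thus the two numbers in question are the first term and the limit of one sequence.

We prove that this is a general phenomenon in the games that we call races (Definition 2). They include the visibility game and, on suitable price ranges, Edgeworth's oligopoly. Our results are as follows.

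- *Uniqueness.* Every race has exactly one EC, and its endpoint is determined by the pure minmax value (Theorem 1).
- *Convergence.* When a race is played by random matching in one growing population, the components of the EC converge to the support of the symmetric mixed equilibria. Moreover, the profiles at which the incentive to advance runs out have only such equilibria as limit distributions (Theorem 2).
- *Exact solution.* For the visibility game, we find the EC for every $N$ and every population size, and the symmetric mixed NE for every $N$ (Theorem 3).
- *Scope.* If the $N$ roles of the visibility game are filled from separate populations, the EC is again explicit, but its limit strictly exceeds the support for all $N\ge3$ (Theorem 4). Convergence to the support can also fail under negative spillovers (Proposition 1).

### 1.1. Related Literature

The closest work is Walunj et al. (2024), whose definition of the EC we use unchanged. They prove that $[0,1/2]^2$ is an EC of Example 1 for $N=2$, and state without proof that $[0,1-1/N]^N$ is an EC in general. This is the case $M=N$ of Theorem 3. In the ride-hailing game where the notion arose, the EC does coincide with the support of a mixed NE (Walunj et al., 2023). Corollary 1 accounts for this contrast.

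The EC is related to the curb sets of Basu and Weibull (1991). Another set-valued notion for discontinuous games is the myopic stable set of Demuynck et al. (2019), which is based on better responses. Bos et al. (2024) show that in capacity-constrained pricing it gives an interval that includes the mixed-strategy support. Our result is an equality in the limit. The device of enlarging the population is borrowed from the mass-action interpretation of Nash (1950), and the form of the question from the core convergence theorem of Debreu and Scarf (1963).

Lotker et al. (2008) solve the two-player visibility game. For $N$ players, they prove that the symmetric equilibrium is unique and approximate it numerically. Mazorra et al. (2026) study a version with several actions per player and characterize its equilibrium through an integro-differential equation. We know of no earlier closed form for general $N$. Mixed equilibria of contests with spillovers are studied by Baye et al. (2012) and Betto and Thomas (2024), and the argument excluding atoms and gaps in Lemma 4(i) is standard in that literature.

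Finally, the minmax problem behind Theorem 4 is a relative of the inspection game of Diamond (1982). There, one inspector coordinates all the points. Here they are drawn independently, as in the team games of von Stengel and Koller (1997).

## 2. Races and their equilibrium cycles: Definition and examples

In this section, we recall the EC, define races, and find their ECs. Throughout, every player has action set $[0,1]$.

**Definition 1 (Equilibrium cycle; Walunj et al., 2024).** Let $\mathcal E=\prod_i\mathcal E_i$ be a nonempty closed set of action profiles. A *witness* for player $i$ against $\mathbf a_{-i}$ is an action in $\mathcal E_i$ that is strictly better against $\mathbf a_{-i}$ than every action outside $\mathcal E_i$. The set $\mathcal E$ is an EC if the following hold.

1. **[Stability]** Every player $i$ has a witness against every $\mathbf a_{-i}\in\mathcal E_{-i}$.
2. **[Unrest]** At every $\mathbf a\in\mathcal E$, some player $i$ has a witness that is strictly better than $a_i$.
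3. **[Minimality]** No smaller nonempty closed product set has both properties.

We call a nonempty closed product set *stable* if it has the first property.

**Lemma 1.** *Let $\mathcal F$ be stable, and let $\mathbf a_{-i}\in\mathcal F_{-i}$.*

*(i) $\mathcal F_i$ contains every action that is at least as good as a witness. In particular, it contains every best response.*

*(ii) Suppose that player $i$'s supremal payoff against $\mathbf a_{-i}$ is not attained, and equals the right limit of her payoff at some $x<1$. Then $[x,x+\delta]\subset\mathcal F_i$ for some $\delta>0$.*

*(iii) If $\mathcal F$ contains no pure NE, then it satisfies unrest.*

*Proof.* Part (i) is immediate. In (ii), a witness earns less than the supremum, so all actions in some interval $(x,x+\delta)$ are at least as good. Now use (i) and closedness.

For (iii), take $\mathbf a\in\mathcal F$ and a player $i$ with a profitable deviation $b$. If $b\notin\mathcal F_i$, any witness is better than $b$. If $b\in\mathcal F_i$, the better of $b$ and a witness is again a witness. In both cases some witness is strictly better than $a_i$. ∎

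Now consider a symmetric game with $N\ge2$ players, and put $n=N-1$. Let $u(x;y)$ be the payoff of action $x$ against $y\in[0,1]^n$. We assume that $u$ is Borel, and symmetric in the entries of $y$.

Suppose that for $0\le k\le n$ we are given a continuous function $\varphi_k(x;z)$, defined for $x\in[0,1]$ and $z\in[x,1]^k$, and symmetric in $z$. It is the payoff of a player at $x$ when the rivals ahead of her are at $z$. We usually omit the subscript, and we write $W=\varphi_0$ for the payoff of the leader. The payoffs from winning and from losing all ties are
$$u^+(x;y)=\varphi\big(x;(y_j:y_j>x)\big),\qquad u^-(x;y)=\varphi\big(x;(y_j:y_j\ge x)\big).$$

**Definition 2 (Race).** The game is a *race* if there are such functions satisfying the following conditions.

- (R1) **[Ties]** $u^-\le u\le u^+$, and $u<u^+$ wherever $u^-<u^+$.
- (R2) **[Cost]** $\varphi(x;z)$ is strictly decreasing in $x$.
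- (R3) **[Prize]** $\varphi_n(x;x,\dots,x)<W(x)$ for $x<1$, and the two sides are equal at $x=1$.
- (R4) **[Spillover]** $\varphi(x;z)$ is nondecreasing in each $z_j$.

The visibility game is a race, with $\varphi(x;z)=\min(z_1,\dots,z_k,1)-x$ and $u=u^-$. In the next two examples, $x$ is a decreasing affine function of the price, so that being ahead means being cheaper.

**Example 2 (Ride-hailing).** In Example 3 of Walunj et al. (2024), a firm charging $p$ earns $f(p)$ if it is cheaper than its rival, $g(p)$ if it is dearer, and the average at a tie. Both functions are continuous, $f$ is strictly increasing, $g$ is strictly concave, $f(0)=g(0)$, and $f>g$ elsewhere. If $g$ is maximized at $p^*>0$, then the game on the prices $[0,p^*]$ is a race in which $\varphi$ does not depend on $z$.

**Example 3 (Edgeworth oligopoly).** Each of $N$ firms has capacity $\kappa$ and no costs. Prices lie in $[\underline p,\bar p]$, where $0<\underline p<\bar p$. On this range, demand $D$ is continuous and strictly decreasing, $pD(p)$ is strictly increasing, $D(\underline p)=N\kappa$, and $D(\bar p)>n\kappa$. Rationing is proportional: if the cheaper firms charge $p_1,\dots,p_k$, the demand left at price $p$ is
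$$\rho=D(p)\Big(1-\sum_j\kappa/D(p_j)\Big)>0 .$$
If $r$ firms charge $p$, each of them sells $\min(\kappa,\rho/r)$.

Losing or winning all ties would give sales of $\min(\kappa,\rho-(r-1)\kappa)$ or $\min(\kappa,\rho)$ respectively, and (R1) follows. Condition (R2) holds because $p\kappa$ and $p\rho$ increase strictly with $p$. Condition (R3) compares $D(p)-n\kappa$ with $\kappa$. Condition (R4) holds because lowering $p_j$ raises $\rho$.

By (R1) and (R2), $u(\cdot\,;y)$ is continuous and strictly decreasing on every interval that contains no rival. Its right and left limits are $u^+$ and $u^-$.

**Lemma 2.** *Assume (R1)–(R3).*

*(i) $\varphi_{k+1}(x;x,z)\le\varphi_k(x;z)$ for $k<n$, and $\varphi_k(1;1,\dots,1)=W(1)$ for all $k$.*

*(ii) No action $x>0$ is ever a best response, and there is no pure NE.*

*(iii) If there is no best response to $y$, then $\sup u(\cdot\,;y)=u^+(x;y)$ for some rival's action $x<1$.*

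*Proof.* (i) If $0<x<1$ and all $z_j>x$, apply (R1) to $y=(x,z,0,\dots,0)$. The general inequality follows by continuity. Together with (R3), it gives the statement at $x=1$.

(ii) Let $x>0$. If $u^-(x;y)<u^+(x;y)$, then $x<1$ by (i), and a slightly higher action is better by (R1). Otherwise $u(x;y)=u^-(x;y)$, and a slightly lower action is better by (R2). The all-zero profile is not an NE, by (R3) and (R1).

(iii) By piecewise monotonicity, the supremum is the largest of the values $u^+(x;y)$ with $x\in\{0,y_1,\dots,y_n\}\setminus\{1\}$. If the maximizing $x$ is not a rival's action, the supremum is attained at $x$. ∎

The next definition generalizes the points $5/9$, $1/3$ and $0$ of the introduction.

**Definition 3 (Ladder).** A *ladder* of level $v$ is a sequence $1\ge s_0\ge\dots\ge s_n=0$ such that
$$\varphi(s_k;s_0,\dots,s_{k-1})=v\qquad(0\le k\le n).\tag{1}$$
We write $\mathbf s=(s_0,\dots,s_{n-1})$ for the corresponding profile of rivals.

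**Lemma 3.** *A race has exactly one ladder. It satisfies $0<s_0<1$, and:*

*(i) $u^+(x;\mathbf s)\le v$ for every $x$;*

*(ii) against every $y$, some action in $[0,s_0]$ earns at least $v$.*

*In particular, $W(s_0)=v=\min_y\sup_xu(x;y)$.*

*Proof.* We first prove (i) and (ii) for an arbitrary ladder. If exactly $k$ rungs exceed $x$, then $s_k\le x$. Hence $u^+(x;\mathbf s)=\varphi(x;s_0,\dots,s_{k-1})\le v$ by (R2). This is (i).

For (ii), order the rivals as $y_0\ge\dots\ge y_{n-1}$. If $y_k\ge s_k$ for all $k<n$, then $u(0;y)\ge\varphi(0;y)\ge v$ by (R1) and (R4). Otherwise, let $k$ be the first index with $y_k<s_k$. Any $x\in(y_k,s_k)$ then earns
$$\varphi(x;y_0,\dots,y_{k-1})\ge\varphi(x;s_0,\dots,s_{k-1})>v .$$

So the level of any ladder is the minmax value. By (R2), the level determines $s_0,s_1,\dots$ in turn. This proves uniqueness.

For existence, let $w\in[W(1),W(0)]$ and put $s_{-1}(w)=1$. For $0\le k<n$, let $s_k(w)$ be the smallest $x\in[0,s_{k-1}(w)]$ such that
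$$\varphi\big(x;s_0(w),\dots,s_{k-1}(w)\big)\le w .$$
The right endpoint satisfies this inequality, by Lemma 2(i) and induction. By (R2), $s_k(w)$ is the only point of the interval at which the inequality holds, with equality unless $x=0$. This characterization is preserved under limits, so each $s_k(w)$ is continuous in $w$.

Let $h(w)=\varphi(0;s_0(w),\dots,s_{n-1}(w))-w$. At $w=W(1)$, all $s_k(w)$ equal $1$, and $h>0$ by (R2) and (R3). At $w=W(0)$, they all equal $0$, and $h<0$ by (R3). Hence $h(v)=0$ for some $v$ strictly between these values. Put $s_k=s_k(v)$ and $s_n=0$. Then $0<s_0<1$, and (1) holds if $s_k>0$ or $k=n$. If $s_k=0$ and $k<n$, Lemma 2(i) gives
$$v=\varphi(0;s_0,\dots,s_{n-1})\le\varphi(0;s_0,\dots,s_{k-1})\le v ,$$
so (1) holds in this case too. ∎

**Theorem 1.** *A race has exactly one equilibrium cycle, namely $[0,s_0]^N$. This set is contained in every stable set.*

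*Proof.* Against rivals in $[0,s_0]$, an action $x>s_0$ earns $W(x)<v$. So Lemma 3(ii) supplies a witness, and $[0,s_0]^N$ is stable. Unrest follows from Lemmas 2(ii) and 1(iii). Minimality and uniqueness will both follow once we show that every stable set $\mathcal F$ contains $[0,s_0]^N$.

**Step 1:** $0\in\mathcal F_i$ for all $i$. Let $l_i=\min\mathcal F_i$ and $t=\max_il_i$, and suppose that $t>0$. Put $T=\{i:l_i=t\}$ and $t'=\max\bigcap_{i\in T}\mathcal F_i$. Place the players of $T$ at $t'$, and every other player $j$ at $l_j$. All members of $T$ then face the same rivals $y$, up to order.

A best response to $y$ would equal $0$ and would lie in $\mathcal F_i$ for $i\in T$. This is impossible, since $t>0$. So Lemmas 2(iii) and 1(ii) give a rival's action $x$ and a $\delta>0$ such that $[x,x+\delta]\subset\mathcal F_i$ for all $i\in T$. Then $x\ge t$, which forces $x=t'$. This contradicts the maximality of $t'$.

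**Step 2:** $[0,s_0]\subset\mathcal F_i$ for all $i$. Let $t$ be the largest number such that $[0,t]\subset\mathcal F_i$ for all $i$, and suppose that $t<s_0$. Fix any player and place her rivals at $y_j=\min(s_j,t)$, for $0\le j<n$.

- For $x<t$, (R4) and Lemma 3(i) give $u(x;y)\le u^+(x;\mathbf s)\le v<W(t)$.
- For $x>t$, we have $u(x;y)=W(x)<W(t)$.
- At $x=t$, we have $u^-(t;y)<W(t)=u^+(t;y)$. This follows from the first case if $t>0$, and from (R3) if $t=0$. Hence $u(t;y)<W(t)$ by (R1).

So her supremal payoff is the right limit $W(t)$, and it is not attained. By Lemma 1(ii), every $\mathcal F_i$ contains an interval $[t,t+\delta]$. This contradicts the choice of $t$. ∎

## 3. Connection with the mixed Nash equilibrium

An EC need not carry any mixed NE, even in a finite game. Take matching pennies with payoffs $0$ and $1$, and give the row player a third action that pays $2/3$ for sure. The original actions form an EC. An equilibrium supported on them would give the row player $1/2$, so there is none. Thus Lemma 2 of Walunj et al. (2024), which asserts such an equilibrium whenever best responses exist, does not hold as stated. The result of Basu and Weibull (1991) on which it rests uses best responses to mixed beliefs.

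In this section, we show that for races a connection emerges once the population is enlarged.

### 3.1. The limit theorem

**Definition 4 (Random matching game).** Let $G$ be a symmetric $N$-player game, let $M\ge N$, and put $m=M-1$. The game $G^M$ has $M$ players, each of whom chooses one action in $[0,1]$. Player $i$ earns
$$\binom mn^{-1}\sum_Su(a_i;\mathbf a_S),$$
where $S$ ranges over all sets of $n$ other players.

Note that $G^N=G$. If $G$ is a race, then so is $G^M$, with
$$\varphi^M(x;z_1,\dots,z_k)=\mathbb E\,\varphi\big(x;(z_j:j\in S,\ j\le k)\big)$$
for a uniformly random $n$-subset $S$ of $\{1,\dots,m\}$. Indeed, each of (R1)–(R4) is preserved by this averaging, and $W$ is unchanged.

By Theorem 1, $G^M$ has a unique EC $[0,c_M]^M$. Here $c_M=s^M_0$ is the top of a ladder $s_0^M\ge\dots\ge s_m^M=0$ of level $v_M=W(c_M)$. The ladder equations read
$$v_M=\mathbb E\,\varphi\big(s^M_k;(s^M_j:j\in S,\ j<k)\big)\qquad(0\le k\le m),\tag{2}$$
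where $S$ is now a uniformly random $n$-subset of $\{0,\dots,m-1\}$. Let $\mu_M$ be the distribution that puts mass $1/M$ on each rung.

For a distribution $\mu$ on $[0,1]$, we write $u(x;\mu)$ and $u^\pm(x;\mu)$ for expected payoffs against $n$ independent draws from $\mu$. We call $\mu$ a *symmetric equilibrium* if $(\mu,\dots,\mu)$ is a mixed NE of $G$.

**Lemma 4.** *(i) Assume (R1)–(R3), and let $\mu$ be a symmetric equilibrium with payoff $\pi$. Then $\mu$ has no atom in $[0,1)$, and its support is an interval $[0,c]$ with $c>0$. On this interval, $u(\cdot\,;\mu)=u^\pm(\cdot\,;\mu)=\pi=W(c)$.*

*(ii) In a race, all symmetric equilibria have the same support.*

*Proof.* (i) By bounded convergence, the one-sided limits of $u(\cdot\,;\mu)$ are $u^\pm(\cdot\,;\mu)$. At an atom $x<1$, all rivals are at $x$ with positive probability. Then (R1) and (R3) give $\pi=u(x;\mu)<u^+(x;\mu)\le\pi$, a contradiction.

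Using Lemma 2(i) at $x=1$, we conclude that $u(\cdot\,;\mu)=u^\pm(\cdot\,;\mu)$ everywhere. So this function is continuous, and it equals $\pi$ on the support. It is strictly decreasing on every open interval of $\mu$-measure zero, so no such interval has its right endpoint in the support. Hence the support is an interval $[0,c]$. We have $c>0$ because $0$ is not an atom, and $\pi=u^+(c;\mu)=W(c)$.

(ii) Suppose that $\mu$ and $\nu$ are symmetric equilibria with endpoints $c_\mu<c_\nu$. The function $H(x)=\nu((x,1])-\mu((x,1])$ is continuous on $[0,1)$. It vanishes at $0$, is positive at $c_\mu$, and is nonnegative on $[c_\mu,1]$. Let $x^*$ be its largest zero in $[0,c_\mu]$, so that $H\ge0$ on $[x^*,1]$.

We can therefore couple $Y\sim\mu$ and $Y'\sim\nu$ so that either both are at most $x^*$, or $x^*<Y\le Y'$. Applying (R4) to $n$ independent copies of this pair gives
$$W(c_\nu)=u^+(x^*;\nu)\ge u^+(x^*;\mu)=W(c_\mu).$$
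This contradicts (R2). ∎

**Theorem 2.** *Let $G$ be a race.*

*(i) $G$ has a symmetric equilibrium, and all its symmetric equilibria have the same support $[0,c_\infty]$.*

*(ii) The unique equilibrium cycle $[0,c_M]^M$ of $G^M$ satisfies $c_M\to c_\infty$ as $M\to\infty$.*

*(iii) Every weak limit point of $(\mu_M)$ is a symmetric equilibrium of $G$.*

*Proof.* For $p\in[0,1]$, put $k_M(p)=\min(\lfloor pM\rfloor,m)$ and $q_M(p)=s^M_{k_M(p)}$. The function $q_M$ is nonincreasing, with $q_M(0)=c_M$ and $q_M(1)=0$. If $\xi$ is uniform on $[0,1]$, then $q_M(\xi)$ has law $\mu_M$.

By Helly's selection theorem, every subsequence has a further subsequence along which $q_M$ converges at every point to a nonincreasing function $q$. Along it, $v_M\to v:=W(q(0))$, and $\mu_M$ converges weakly to the law $\mu$ of $q(\xi)$. We show that $\mu$ is a symmetric equilibrium with support $[0,q(0)]$. Together with Lemma 4(ii), this proves all three statements.

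**Step 1: the limit of the ladder equations.** Let $\xi_1,\dots,\xi_n$ be independent and uniform. With probability tending to one, the integers $\lfloor\xi_jM\rfloor$ are distinct and smaller than $m$. Conditionally on this event, they form a uniformly random $n$-subset of $\{0,\dots,m-1\}$. Since $\varphi$ is bounded, (2) gives
$$v_M=\mathbb E\,\varphi\big(q_M(p);(q_M(\xi_j):\xi_j<k_M(p)/M)\big)+o(1).$$
Now $k_M(p)/M\to p$, so almost surely the set of indices here is eventually $\{j:\xi_j<p\}$. By continuity of $\varphi$ and bounded convergence,
$$v=\mathbb E\,\varphi\big(q(p);(q(\xi_j):\xi_j<p)\big)\qquad\text{for all }p\in[0,1].\tag{3}$$

**Step 2: the support.** Suppose that $p_r\to p$ and $q(p_r)\to x$. Passing to the limit in (3) gives $v=\mathbb E\,\varphi(x;(q(\xi_j):\xi_j<p))$. Comparing this with (3) at $p$ and using (R2), we get $x=q(p)$. So $q$ is continuous. Since $q(1)=0$, the support of $\mu$ is $[0,q(0)]$.

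**Step 3: optimality.** Let $x\in[0,q(0)]$, and write $q^{-1}(x)=[p_1,p_2]$. Equation (3) at $p_1$ says that $u^+(x;\mu)=v$. At $p_2$, it says that $u^-(x;\mu)=v$. Hence $u(x;\mu)=v$ by (R1). An action $x>q(0)$ earns $W(x)<v$. So $\mu$ is a symmetric equilibrium. ∎

Whether the EC of $G$ itself agrees with the support depends on the spillovers.

**Corollary 1.** *Let $G$ be a race.*

*(i) If $\varphi_n(0;z)$ does not depend on $z$, then $c_M=c_\infty$ for every $M\ge N$.*

*(ii) If $N=2$ and $\varphi_1(0;z)$ is strictly increasing in $z$, then $c_2<c_\infty$.*

*Proof.* (i) By (2) with $k=m$, the level $v_M=W(c_M)$ does not depend on $M$. Now apply Theorem 2.

(ii) The function $W(t)-\varphi_1(0;t)$ is strictly decreasing, and it vanishes at $c_2$ by (1). Let $Y$ be drawn from a symmetric equilibrium. Lemma 4(i) gives $W(c_\infty)=\mathbb E\,\varphi_1(0;Y)<\varphi_1(0;c_\infty)$. Hence $c_\infty>c_2$. ∎

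Part (i) applies to Example 2. Part (ii) applies to Examples 1 and 3 with $N=2$. In particular, the EC of the Edgeworth duopoly is strictly narrower than the range of equilibrium prices, and random matching closes the gap in the limit.

### 3.2. The visibility game

In the visibility game, the ladder equations and the equilibrium condition are both renewal equations.

**Theorem 3.** *Let $G$ be the $N$-player visibility game.*

*(i) Let $J_1,J_2,\dots$ be independent, each distributed as the smallest element of a uniformly random $(N-1)$-subset of $\{1,\dots,M-1\}$. Let $\tau$ be the first index with $J_1+\dots+J_\tau>M-1$. Then*
$$c_M=1-\frac1{\mathbb E\,\tau}.$$
*In particular, $c_N=1-1/N$. For $N=2$, we have $c_M=1-(1+1/m)^{-m}$.*

*(ii) Let $\lambda_1,\dots,\lambda_{N-1}$ be the roots of $P(\lambda)=\sum_{j=0}^{N-1}(-\lambda)^j/j!$, and put*
$$R(p)=\sum_{i=1}^{N-1}\frac{e^{\lambda_ip}}{\lambda_i}.$$
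*The unique symmetric equilibrium is the law of $1-R(\xi)/R(1)$, where $\xi$ is uniform on $[0,1]$. Its payoff is $1/R(1)$, and $c_\infty=1-1/R(1)$.*

*Proof.* (i) We have $v_M=1-c_M>0$. Put $r_k=(1-s^M_k)/v_M$ for $0\le k\le m$, and $r_k=0$ for $k<0$. The payoff in (2) is the distance from $s^M_k$ to the nearest sampled rung of smaller index, or to $1$ if there is none.

For $0\le l\le k$, the set $S$ misses $\{k-l,\dots,k-1\}$ with probability $\binom{m-l}n/\binom mn$. This equals $\Pr(J_1>l)$. So (2) becomes
$$r_k=1+\mathbb E\,r_{k-J_1}\qquad(0\le k\le m).$$
This recursion determines $r_k$. It is also satisfied by the expected number of terms needed for $J_1+J_2+\cdots$ to exceed $k$. Therefore $\mathbb E\,\tau=r_m=1/v_M$.

If $M=N$, then $J_1=1$ and $\tau=N$. If $N=2$, the recursion is $r_k=1+\frac1m\sum_{j<k}r_j$, which gives $r_k=(1+1/m)^k$.

(ii) Let $\mu$ be a symmetric equilibrium, which exists by Theorem 2. Its payoff $\pi=u(0;\mu)$ is positive, because $0$ is not an atom. So $c_\infty=1-\pi<1$, and $\mu$ has no atoms. Let $q:[0,1]\to[0,c_\infty]$ be the inverse of $x\mapsto\mu((x,1])$, and represent the rivals as $q(\xi_1),\dots,q(\xi_n)$.

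For $t\le p$, no $\xi_j$ lies in $(p-t,p)$ with probability $(1-t)^n$. Hence the condition $u(q(p);\mu)=\pi$ says that the continuous function $Q=(1-q)/\pi$ satisfies
$$Q(p)=1+\int_0^pQ(p-t)\,n(1-t)^{n-1}\,dt\tag{4}$$
on $[0,1]$. By Gronwall's inequality, (4) has at most one continuous solution there.

We check that $R$ solves (4) for all $p\ge0$, reading the kernel as a polynomial on $[0,\infty)$. The Laplace transform $\widehat K$ of the kernel satisfies
$$1-\widehat K(\lambda)=\sum_{k=0}^n\frac{(-1)^k\,n!}{(n-k)!}\,\lambda^{-k}=(-1)^nn!\,\lambda^{-n}P(\lambda).$$
Next, $P'(\lambda)=-P(\lambda)+(-\lambda)^n/n!$. Thus $P'(\lambda_i)=(-\lambda_i)^n/n!\ne0$, and the roots are simple. Partial fractions give
$$\frac1{\lambda\,(1-\widehat K(\lambda))}=\frac{\lambda^{n-1}}{(-1)^nn!\,P(\lambda)}=\sum_i\frac1{\lambda_i(\lambda-\lambda_i)}=\widehat R(\lambda).$$
So $\widehat R=1/\lambda+\widehat K\widehat R$, which is the transform of (4). Hence $Q=R$ on $[0,1]$. Finally, $q(1)=0$ gives $\pi=1/R(1)$. ∎

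For $N=2$, we get $R(p)=e^p$ and recover $c_\infty=1-1/e$. For $N=3$, we get $R(p)=e^p(\cos p+\sin p)$. The first few endpoints $c_M$ are as follows.

| | $M=2$ | $M=3$ | $M=4$ | $M=5$ | $M\to\infty$ |
|---|---|---|---|---|---|
| $N=2$ | $1/2$ | $5/9$ | $37/64$ | $369/625$ | $1-\frac1e\approx0.632$ |
| $N=3$ | | $2/3$ | $59/86$ | $331/475$ | $1-\frac1{e(\cos1+\sin1)}\approx0.734$ |

## 4. Final remarks on the limit theorem

In this section, we show that Theorem 2 depends both on the use of a single population and on condition (R4). We begin with the former.

**Definition 5 (Separate populations).** For $m\ge1$, the game $G^{[m]}$ has $N$ populations of $m$ players each. A player earns her expected payoff in $G$ against one rival from each of the other populations. These rivals are drawn uniformly and independently.

**Theorem 4.** *Let $G$ be the $N$-player visibility game, and put*
$$e_m=\Big(1+\frac1m\Big)^m,\qquad v=\frac1{1+(N-1)(e_m-1)} .$$
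*Then $G^{[m]}$ has exactly one equilibrium cycle, namely $[0,1-v]^{mN}$. The limit of its endpoint as $m\to\infty$ equals $c_\infty$ if $N=2$, and is strictly larger than $c_\infty$ if $N\ge3$.*

*Proof.* Fix a player. List the $L=mn$ members of the other populations so that their actions satisfy $x_1\ge\dots\ge x_L$. Let $Z_k$ be the action of the last drawn rival among the first $k$ in the list, with $Z_k=1$ if there is none. Put $w_k=\mathbb EZ_k$. Then $w_0=1$, and the action $0$ earns $w_L$. If $x_k<1$, the right limit of the player's payoff at $x_k$ is at least $w_{k-1}-x_k$.

**Step 1:** if $w_{k-1}-x_k\le v$ for all $k$, then $w_L\ge v$. Define $Z^r_k$ in the same way as $Z_k$, but disregarding population $r$. Put
$$d^r_k=\mathbb E[Z^r_k-Z_k],\qquad\Delta_k=w_{k-1}-w_k .$$
Let $T^r_k$ be the sum of the $\Delta_l$ over those $l\le k$ that belong to population $r$.

Suppose that $k$ belongs to population $r$. She is drawn with probability $1/m$, independently of $Z^r_{k-1}=Z^r_k$. In that event, $Z_{k-1}=Z^r_{k-1}$ and $Z_k=x_k$. Otherwise $Z_k=Z_{k-1}$. Hence
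$$\Delta_k=\frac{d^r_{k-1}+w_{k-1}-x_k}m,\qquad d^r_k=d^r_{k-1}+\Delta_k.\tag{5}$$

Suppose instead that $k$ belongs to another population. Then $Z^r_k-Z_k$ is zero if she is drawn, and equals $Z^r_{k-1}-Z_{k-1}$ otherwise. The latter difference is always nonnegative, because the list is ordered. So $d^r_k\le d^r_{k-1}$.

It follows that $d^r_k\le T^r_k$ for all $k$. By (5), each of the $m$ members $k$ of population $r$ then satisfies
$$v+T^r_k\le\Big(1+\frac1m\Big)\big(v+T^r_{k-1}\big).$$
Therefore $T^r_L\le(e_m-1)v$, and $w_L\ge1-n(e_m-1)v=v$.

**Step 2: an extremal profile.** List the populations one after another, and define $x_k=w_{k-1}-v$ recursively. The identities (5) do not use the ordering of the actions. Here $d^r_k=T^r_k$ up to the end of population $r$, so the last displayed inequality is an equality.

Thus every $\Delta_k$ is positive and $w_L=v$. This gives $1-v=x_1>\dots>x_L>0$. If exactly $k$ of these actions exceed $x$, the expected value of $u^+$ at $x$ is $w_k-x\le v$.

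**Step 3: stability and unrest.** Let all $x_k$ lie in $[0,1-v]$. By Step 1, either an action slightly above some $x_k$ earns more than $v$, or the action $0$ earns at least $v$. An action $x>1-v$ earns $1-x<v$. So the action just found lies in $[0,1-v]$ and is a witness.

Lowering a positive action slightly always increases the payoff, and the all-zero profile is not an NE. So there is no pure NE, and Lemma 1(iii) gives unrest.

**Step 4: minimality and uniqueness.** Let $\mathcal F$ be stable, and let $\mathcal F^r$ be the intersection of its components over population $r$. The members of a population have the same payoff function, which does not depend on one another's actions. Fix actions of the other populations in $\mathcal F$. Choose a witness for each member of population $r$, and let $b$ be the best of these. By Lemma 1(i), $b\in\mathcal F^r$. Moreover, $b$ is strictly better than every action outside $\mathcal F^r$.

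So each $\mathcal F^r$ is nonempty. Considering profiles that are constant on each population, we see that $\prod_r\mathcal F^r$ is stable in $G$. By Theorem 1, every component of $\mathcal F$ contains $0$.

Let $t$ be the largest number such that every component contains $[0,t]$, and suppose that $t<1-v$. Fix any player, and give the other populations the actions $\min(x_k,t)$, with $x_k$ as in Step 2. Her actions $x<t$ earn at most $v$. So does $x=t$, since her payoff is left-continuous, and is zero there if $t=0$. Her actions $x>t$ earn $1-x$. So her supremal payoff is the right limit $1-t$, and it is not attained. Lemma 1(ii) now contradicts the choice of $t$. Hence $\mathcal F\supset[0,1-v]^{mN}$.

**Step 5: the limit.** As $m\to\infty$, we have $1/v\to1+(N-1)(e-1)$. For $N=2$, this equals $e$, as required. For $N\ge3$, it exceeds $N+1$.

Let $Y_1,\dots,Y_N$ be independent draws from the symmetric equilibrium, whose payoff is $\pi=1-c_\infty$. Almost surely there are no ties, so the $N$ payoffs add up to $1-\min_{j\le N}Y_j$. Also, $\pi=u(0;\mu)=\mathbb E\min_{j<N}Y_j$. Hence $N\pi\ge1-\pi$, that is, $1/\pi\le N+1$. So $\lim v<\pi$ for $N\ge3$. ∎

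For $N=3$, the limit is $1-1/(2e-1)\approx0.775$, against $c_\infty\approx0.734$. Step 2 shows where the gap comes from. Separate populations can occupy disjoint stretches of the interval, so that a player always meets exactly one rival from each stretch. A single large population cannot arrange this.

Next, we drop the spillover condition.

**Proposition 1.** *Let $G$ be the two-player game with $W(x)=1-x$, $\varphi_1(x;z)=(1-x)(2-z)/4$ and $u=u^-$. It satisfies (R1)–(R3). For every $M\ge2$, the unique equilibrium cycle of $G^M$ is $[0,2/3]^M$. However, every symmetric equilibrium of $G$ has support $[0,c]$ for some $c<2/3$.*

*Proof.* Conditions (R1)–(R3) are immediate, and $G^M$ inherits them. Against rivals in $[0,2/3]$, the action $0$ earns at least $1/3$, while actions above $2/3$ earn less than $1/3$. So $[0,2/3]^M$ is stable. Unrest follows from Lemmas 2(ii) and 1(iii).

Step 1 of Theorem 1 does not use (R4), so every component of a stable set contains $0$. If all rivals are at $t<2/3$, an action $x\le t$ earns at most $(2-t)/4<1-t$. As in Step 2 of Theorem 1, Lemma 1(ii) then shows that every stable set contains $[0,2/3]^M$.

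Finally, let $Y$ be drawn from a symmetric equilibrium. By Lemma 4(i), its support is an interval $[0,c]$ with $c>0$, and $1-c=\mathbb E[(2-Y)/4]>(2-c)/4$. Hence $c<2/3$. ∎

## 5. Concluding remarks

In a race, the EC is governed by the lowest payoff to which rivals can hold a player using pure actions. Random matching lets a pure profile act like a distribution. In a single large population, this minmax payoff tends to the symmetric equilibrium payoff, and so the cycle tends to the equilibrium support. The gap between $1/2$ and $1-1/e$ in the visibility game is therefore an effect of the small number of players.

Our results concern the EC as a set. By Lemma 1(i), sufficiently accurate near-best responses never leave it. We have not shown that any particular adjustment process visits all of it. It would be interesting to know whether, under a natural process, the long-run distribution of actions in $G^M$ also approaches a mixed equilibrium.

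## References

Basu, K., Weibull, J.W., 1991. Strategy subsets closed under rational behavior. *Economics Letters* 36, 141–146.

Baye, M.R., Kovenock, D., de Vries, C.G., 2012. Contests with rank-order spillovers. *Economic Theory* 51, 315–350.

Betto, M., Thomas, M.W., 2024. Asymmetric all-pay auctions with spillovers. *Theoretical Economics* 19. arXiv:2106.08496.

Bos, I., Marini, M.A., Saulle, R.D., 2024. Myopic oligopoly pricing. *Games and Economic Behavior* 145, 377–412.

Debreu, G., Scarf, H., 1963. A limit theorem on the core of an economy. *International Economic Review* 4, 235–246.

Demuynck, T., Herings, P.J.J., Saulle, R.D., Seel, C., 2019. The myopic stable set for social environments. *Econometrica* 87, 111–138.

Diamond, H., 1982. Minimax policies for unobservable inspections. *Mathematics of Operations Research* 7, 139–153.

Edgeworth, F.Y., 1925. The pure theory of monopoly. In: *Papers Relating to Political Economy*, vol. I. Macmillan.

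Lotker, Z., Patt-Shamir, B., Tuttle, M.R., 2008. A game of timing and visibility. *Games and Economic Behavior* 62, 643–660.

Mazorra, B., Schlegel, C., Mamageishvili, A., 2026. Timing games: Probabilistic backrunning and spam. arXiv:2602.22032.

Nash, J.F., 1950. *Non-cooperative Games*. Ph.D. thesis, Princeton University.

von Stengel, B., Koller, D., 1997. Team-maxmin equilibria. *Games and Economic Behavior* 21, 309–321.

Walunj, T.S., Singhal, S., Kavitha, V., Nair, J., 2024. Equilibrium cycle: A "dynamic" equilibrium. arXiv:2411.08471.

Walunj, T.S., Singhal, S., Nair, J., Kavitha, V., 2023. On the interplay between pricing, competition and QoS in ride-hailing. Preprint.
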